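# The Adaptive Momentum Coefficient at Criticality: Optimal Exponent 5/3 on Convex Quadratics

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Adaptive Momentum Coefficient algorithm (AMoC) of Rashidi, Ahmadi, An and Wang weights the previous update by $\mu(1+\beta\cos\phi)$, where $\phi$ is the angle between that update and the negative gradient. Its published rate is $O(1/T)$. We determine how far this can be improved on convex quadratics when $0<\beta\le1$ is fixed and $\mu(1+\beta)\le1$. For fixed $\mu<1/(1+\beta)$, no improvement is possible. At the critical value $\mu=1/(1+\beta)$, with a sufficiently small constant learning rate, the worst-case error of the last iterate is $\Theta(T^{-5/3})$. Halving the distance to the solution then takes $\Theta(\kappa^{3/5})$ iterations in the worst case, without knowledge of the condition number $\kappa$. No tuning in this range improves either exponent. More generally, a coefficient in $[0,1]$ whose distance from one is comparable to $\phi^p$ has optimal exponent $(2p+1)/(p+1)$ on quadratics.

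**Keywords:** Adaptive Momentum · Heavy Ball Method · Lower Bounds · Acceleration · Quadratic Optimization

## 1 Introduction

Momentum speeds up gradient descent when its coefficient is suitably close to one. The usual choices of this coefficient rely on the condition number [13] or on an iteration counter [10].

Rashidi et al. [14] proposed reading the coefficient off a single angle. They report large speed-ups for their algorithm, AMoC, on several convex problems. Their theorem, however, gives an $O(1/T)$ bound for a weighted average of the iterates, with $\mu(1+\beta)<1$ and with $\beta$ small in terms of $T$. A constant coefficient already gives that order [4]. This leaves open whether the angle improves the order of convergence, even for least squares.

We answer this question on convex quadratics, for $0<\beta\le1$ and $\mu(1+\beta)\le1$. The order improves exactly on the boundary $\mu(1+\beta)=1$, which the original theorem excludes. There, a small constant multiple of $1/L$ as the learning rate, where $L$ bounds the curvature, gives error $O(T^{-5/3})$ in every dimension and from every starting point. A two-dimensional example gives a matching lower bound. The same proofs cover a family of angle rules whose exponents fill the interval $(1,2)$. On quadratics, one angle per iteration therefore suffices to come arbitrarily close to the optimal first-order exponent 2.

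Section 2 fixes the setting and Section 3 defines the family of rules. Section 4 states the lower and upper bounds. Section 5 compares them with earlier work, and Section 6 gives examples. The proofs are in the appendices.

## 2 Background

We minimize

$$f(\theta)=f^*+\tfrac12(\theta-\theta^*)\cdot A(\theta-\theta^*),\qquad 0\preceq A\preceq LI, \tag{1}$$

in any finite dimension. Here $\theta^*$ is the minimizer nearest to $\theta_1$, and $R=\|\theta_1-\theta^*\|$. We write $\lambda$ for the smallest positive eigenvalue of $A$ and put $\kappa=L/\lambda$.

**Heavy Ball method.** With $g_t=\nabla f(\theta_t)$, learning rate $\epsilon>0$ and $d_1=0$, the iteration is

$$d_{t+1}=\gamma_td_t-\epsilon g_t;\qquad \theta_{t+1}=\theta_t+d_{t+1}. \tag{2}$$

Polyak's method [13] keeps $\gamma_t$ constant.

**AMoC.** Let $\phi_t\in[0,\pi]$ be the angle between $-g_t$ and $d_t$, with $\phi_t=\pi/2$ if either vector vanishes. AMoC [14] uses

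$$\gamma_t=\mu(1+\beta\cos\phi_t). \tag{3}$$

For $\mu>0$ and $\beta\ge0$, this lies in $[0,1]$ at all angles exactly when $\beta\le1$ and $\mu(1+\beta)\le1$.

## 3 Angle Rules

We call $a_t=1-\gamma_t$ the *friction*. When $\mu(1+\beta)=1$, which we call *critical* AMoC,

$$a_t=\frac{2\beta}{1+\beta}\sin^2\frac{\phi_t}{2}. \tag{4}$$

The friction vanishes to second order at perfect alignment. It is this order that determines the rate.

**Definition.** *An angle rule of order $p>0$ sets $\gamma_t=1-\alpha(\phi_t)$ in (2), where $\alpha:[0,\pi]\to[0,1]$ satisfies $c_1\phi^p\le\alpha(\phi)\le c_2\phi^p$ for some $c_1,c_2>0$. Its exponent is*

$$q=\frac{2p+1}{p+1}. \tag{5}$$

Critical AMoC with $0<\beta\le1$ has $p=2$ and $q=5/3$.

A heuristic explains (5). Suppose that the relevant eigenvalues of $\epsilon A$ are spread over $[h,2h]$ and that the update remembers $n$ gradients. During $n$ steps the gradient turns through an angle of about $hn^2$. The friction $(hn^2)^p$ balances the forgetting rate $1/n$ when $n\approx h^{-p/(2p+1)}$. Constant progress then takes $1/(hn)\approx h^{-1/q}$ steps.

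The difficulty in proving an upper bound is that one angle controls all eigendirections. Friction might act only when an oscillating component has almost no velocity, leaving that component undamped. Appendix B shows that an angle rule cannot concentrate its friction in this way.

## 4 Convergence Analysis

We begin with the hard instance. To include AMoC below the critical value, we assume only that

$$0\le\gamma_t\le1-\max\{\Delta,\ c_1\phi_t^p\} \tag{6}$$

for some $\Delta\ge0$. Angle rules satisfy this with $\Delta=0$. AMoC with $0<\beta\le1$ and $0\le\mu\le1/(1+\beta)$ satisfies it with $p=2$, $c_1=2\beta/((1+\beta)\pi^2)$ and $\Delta=1-\mu(1+\beta)$.

**Lemma 1.** *Assume (6). Let $A=\operatorname{diag}(\lambda,2\lambda)$ with $h=\epsilon\lambda\le2$, and let $\theta_1-\theta^*$ be a positive multiple of $(2,1)$. There is $c=c(c_1,p)>0$ such that $\theta_t-\theta^*\ge\frac12(\theta_1-\theta^*)$ in both coordinates whenever $t\le\max\{ch^{-1/q},\Delta/(4h)\}$.*

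*Proof.* See Appendix A.1.

**Theorem 1.** *Assume (6) and $\epsilon\le4/L$. There is $c=c(c_1,p)>0$ with the following properties.*

*(a) For every $T\ge1$ and $R>0$, some two-dimensional instance of (1) satisfies*

$$f(\theta)-f^*\ge LR^2\max\Big\{\frac{c}{T^{q}},\ \frac{\Delta}{128\,T}\Big\} \tag{7}$$

*at every convex combination $\theta$ of $\theta_1,\dots,\theta_T$.*

*(b) For every $\kappa\ge2$, some two-dimensional instance with $\lambda=L/\kappa$ satisfies $\|\theta_t-\theta^*\|\ge R/2$ for all $t\le c\kappa^{1/q}$.*

*Proof.* See Appendix A.1.

Part (a) applies to the weighted average in [14], so the order $1/T$ stated there cannot be improved while $\Delta$ stays bounded away from zero.

Larger learning rates do not help the last iterate. Take $f=L\theta^2/2$ and $\epsilon L\ge4$, and put $\theta_0=\theta_1$. Induction gives $|\theta_{t+1}|\ge(3-\gamma_t)|\theta_t|-\gamma_t|\theta_{t-1}|\ge|\theta_t|$.

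Our main result is that angle rules attain the lower bounds.

**Theorem 2.** *For every angle rule $\alpha$ of order $p$ there are $\epsilon_0,c,C>0$, depending only on $\alpha$, such that for every instance of (1), every $\epsilon\le\epsilon_0/L$ and every $T\ge1$,*

$$f(\theta_T)-f^*\le\frac{CR^2}{\epsilon T^{q}},\qquad \|g_T\|\le\frac{CR}{\epsilon T^{q}},\qquad \|\theta_T-\theta^*\|\le CR\exp\big(-c(\epsilon\lambda)^{1/q}T\big). \tag{8}$$

*Proof.* See Appendices A.2–A.5 and B.

The two theorems and the remark between them give the following.

**Corollary.** *Fix $\beta\in(0,1]$. For AMoC, with the supremum taken over all instances of (1) with $R>0$,*

$$\inf_{0\le\mu\le\frac1{1+\beta},\ \epsilon>0}\ \sup\ \frac{f(\theta_T)-f^*}{LR^2}=\Theta(T^{-5/3}).$$

*The choice $\mu=1/(1+\beta)$, $\epsilon=\epsilon_0/L$ attains this order for all $T$. It also reduces the distance to $\theta^*$ by any factor $\xi\le1/2$ in $O(\kappa^{3/5}\log(1/\xi))$ iterations, and no tuning in this range lowers the exponent $3/5$. The constants depend only on $\beta$.*

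## 5 Related Work

We group the closest work into three parts.

### 5.1 Heavy Ball Variants

The analysis in [14] follows the $O(1/T)$ analysis of Ghadimi et al. [4], and both concern general smooth convex functions. We know of no earlier rate of better order for AMoC on quadratics. Beyond quadratics, Goujaud et al. [5] rule out acceleration of Heavy Ball with constant parameters, and Ma and Zhang [8] rule out $O(1/T^2)$ for predetermined schedules. Neither result treats a coefficient that depends on the trajectory.

### 5.2 Accelerated Methods

Nesterov's method attains $O(1/T^2)$, which is optimal in high dimension even on quadratics [10]. Heavy Ball with a time-dependent coefficient also attains this rate on quadratics [3, 12]. Our results locate a different class of methods relative to that benchmark: those whose coefficient is a fixed function of the current angle.

### 5.3 Feedback Damping

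Gradient restart [11] uses the sign of the inner product that AMoC uses. Attouch et al. [1] study damping controlled by the state in continuous time. Maier et al. [9] obtain every exponent below 2 for bounded trajectories of a flow on convex functions, with a damping that uses $f^*$. Cavalcanti et al. [2] obtain local acceleration from a running curvature estimate. An angle rule uses no function values, stored estimates or counter.

The difficulty caused by intermittent damping is classical for a single oscillator; see Hatvani [7]. We also use two standard tools from mechanics: the quadratic invariant of the leapfrog scheme [6] and the virial identity.

## 6 Examples

Table 1 lists some consequences of Section 4.

Table 1: Worst-case behaviour on (1). The $\Theta$ entries use $\epsilon=\epsilon_0/L$.

| Coefficient $\gamma$ | Error divided by $LR^2$ | Iterations to halve the distance |
|---|---|---|
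| $0.9(1+0.1\cos\phi)$ | $\Omega(T^{-1})$ | $\Omega(\kappa)$ |
| $\frac{10}{11}(1+0.1\cos\phi)$ | $\Theta(T^{-5/3})$ | $\Theta(\kappa^{3/5})$ |
| $1-\sin(\phi/2)$ | $\Theta(T^{-3/2})$ | $\Theta(\kappa^{2/3})$ |
| $1-\frac14(1-\cos\phi)^2$ | $\Theta(T^{-9/5})$ | $\Theta(\kappa^{5/9})$ |

The first row is the tuning used for ridge regression in [14]. Raising its momentum parameter from $0.9$ to $10/11$ changes the worst-case exponent.

## 7 Conclusions

On convex quadratics, for fixed $0<\beta\le1$ and $\mu(1+\beta)\le1$, the best exponent of AMoC is $5/3$. Among fixed momentum parameters, only the critical one attains it. Flatter angle rules approach the exponent 2. We have not made $\epsilon_0$ explicit, and the constants are not uniform in $\beta$ or $p$. The upper bound does not cover non-quadratic objectives, the lookahead variant AMoC-N, or $\mu(1+\beta)>1$.

## A Proofs

Put $H=\epsilon A$, $x_t=\theta_t-\theta^*$ and $u_t=Hx_t$. Then

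$$d_{t+1}=\gamma_td_t-u_t,\qquad u_{t+1}=u_t+Hd_{t+1}. \tag{9}$$

### A.1 The Lower Bound

**Proof of Lemma 1.** Rescale so that $u_1=(1,1)$. Let $v_t=-d_t$, $W_1=0$ and $W_{t+1}=\gamma_tW_t+1$. Suppose inductively that $u_s\in[\frac12,1]^2$ for $s\le t$. Then $v_s\in[W_s/2,W_s]^2$ for $s\le t+1$.

For $s\le t$, the determinant $B_s=\det(u_s,v_s)$ satisfies

$$B_{s+1}=\gamma_sB_s+h\,v_{s+1,1}v_{s+1,2}\ge\gamma_sB_s+hW_{s+1}^2/4.$$

Since $\gamma_sW_s^3\ge(W_{s+1}-1)^3\ge W_{s+1}^3-3W_{s+1}^2$, induction gives $B_s\ge hW_s^3/12$. For $2\le s\le t$ we have $\|u_s\|\|v_s\|\le2W_s$, so $\phi_s\ge\sin\phi_s\ge hW_s^2/24$.

The increment $W_{s+1}-W_s=1-a_sW_s$ is at most one. It is nonpositive whenever $c_1(h/24)^pW_s^{2p+1}\ge1$. Also $\gamma_s\le1-\Delta$. Hence, with $C=C(c_1,p)$,

$$W_s\le\overline W:=\min\{Ch^{-p/(2p+1)},\ 1/\Delta\}\qquad(s\le t+1).$$

Both coordinates of $u_{t+1}$ lie in $[1-2ht\overline W,1]$. The induction therefore continues while $t\le1/(4h\overline W)$. ∎

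**Proof of Theorem 1.** For (a), apply Lemma 1 with $\lambda=L\max\{c'T^{-q},\Delta/(16T)\}$. Since $h\le4\lambda/L$, the lemma covers all $t\le T$ when $c'\le1/2$ is small enough. Every convex combination of these iterates has error at least $\lambda R^2/8$. For (b), take $\lambda=L/\kappa$, so that $h\le4/\kappa$. ∎

### A.2 Energies

For the upper bound, we work in an eigenbasis of $H$ on its range, with eigenvalues $h_j\in(0,\epsilon_0]$. We allow any $d_1$ in this range. If $u_t=d_t=0$, the iteration has finished and we stop.

In statements about a single coordinate we omit the index $j$. Norms and dot products always refer to full vectors.

We choose a small $\delta$, large integers $n_0$ and $n_1\ge2n_0$, and a small $\epsilon_0\le n_0^{-2}$, in that order and depending only on $\alpha$. Constants in $\lesssim$, $\asymp$ and $O(\cdot)$, and those written $c,C$, depend only on $\alpha$. They are independent of these four choices unless stated otherwise.

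For one coordinate, define

$$e_t=u_t^2/h+(1-h)d_t^2,\qquad \tilde e_t=u_t^2/h+d_t^2-u_td_t.$$

Both equal $(1+O(\sqrt h))(u_t^2/h+d_t^2)$. Substituting (9) gives

$$e_{t+1}-e_t=-u_t^2-(1-\gamma_t^2-h)d_t^2, \tag{10}$$

$$\tilde e_{t+1}-\tilde e_t=a_t\big(u_td_t-(1+\gamma_t)d_t^2\big)\le a_tu_t^2/4\le ha_t\tilde e_t. \tag{11}$$

The identity in (11) also gives $|\tilde e_{t+1}-\tilde e_t|\le3a_t\tilde e_t$. Let

$$E_k(t)=\sum_jh_j^ke_{t,j},\qquad K_t=d_t\cdot Hd_t.$$

Then $E_{-1}\ge\|x\|^2$, $E_0\gtrsim\|d\|^2+\|u\|^2$ and $E_1=(1+O(\sqrt{\epsilon_0}))(\|u\|^2+K)$. As a function of $k$, $E_k$ is nonincreasing and, by Hölder's inequality, log-convex.

At a time scale $m\ge1$, we measure a coordinate by

$$N_t=(d_t^2+\ell^2u_t^2)^{1/2},\qquad \ell=\min\{m,h^{-1/2}\}. \tag{12}$$

**Lemma 2.** *Let $s\le t\le s+m$ and $a_i\le1/10$ for $s\le i<t$. Each of $N_s,N_t$ is at most $C\exp(C\sum_{s\le i<t}a_i)$ times the other.*

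*Proof.* If $\ell=h^{-1/2}$, then $N^2\asymp\tilde e$, and we use $|\tilde e_{i+1}-\tilde e_i|\le3a_i\tilde e_i$. Otherwise $\ell=m$ and $hm\le1/m$. In the variables $(d,mu)$, a step consists of $d\mapsto\gamma d$ followed by two shears. Each shear and its inverse have norm at most $1+1/m$. ∎

The next lemma says that friction damps every coordinate on a suitable window.

**Lemma 3.** *Let $I$ consist of $m\ge n_0$ consecutive times, with total friction at most $\delta$ when its last time is omitted. Suppose that on $I$*

$$\phi_t\le\pi/2,\qquad\|u_t\|\asymp G,\qquad\|d_t\|\asymp D,\qquad D\gtrsim mG>0,$$

*with given absolute constants. Let $a_I=\max_Ia_t$. If $\delta$ is small and $n_0$ is large, then $\sum_Ia_t\gtrsim ma_I$, and every coordinate satisfies*

$$\sum_{t\in I}(\tilde e_t-\tilde e_{t+1})\gtrsim ma_IN^2,$$

*where $N$ is the value of (12) at the last time of $I$.*

*Proof.* See Appendix B.

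### A.3 Blocks

Call a time *calm* if $K_t\le16\|u_t\|^2$. At such times $\|u_t\|^2\asymp E_1(t)$. Take $\delta\le1/10$ so small that $a_t<\delta$ implies $\phi_t\le\pi/4$.

We divide time into consecutive blocks. Number the times from the start of a block as $1,2,\dots$, and let $n$ be the first one that is not calm or has $a_n\ge\delta/n$.

- If $n$ is calm, the block ends at $n$ and is called *ordinary*.
- Otherwise, it ends at the first $n'\ge n$ with $\sum_{i=n}^{n'}a_i\ge\delta$ and is called *coasting*.

**Lemma 4.** *The parameters can be chosen so that the following hold.*

*(a) Every block is finite. Each time $k$ in it satisfies $k\lesssim\max_{i\le k}\sqrt{E_0(i)/E_1(i)}$.*

*(b) If $s\le t$ belong to a block together with the time following it, every coordinate satisfies $e_t\le(1+C\sqrt h)e_s$.*

*(c) A coasting block multiplies each of $E_1$ and $E_1E_2$ by at most $1-\delta/5$.*

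*(d) In an ordinary block, let $N$ be (12) at time $n$ and scale $n$. With constants that may depend on $\delta$ and $n_1$,*

$$e_1-e_{n+1}\gtrsim N^2,\qquad |d_i|\lesssim(n/i)^{1/4}N\quad(1\le i\le n+1),$$

$$\sum_{i\le n}a_i\gtrsim1,\qquad\max\{\|d_n\|,\|u_n\|\}\gtrsim n\sqrt{E_1(n)}.$$

*Proof.* **The times up to $n$.** Every $i<n$ is calm and has $\phi_i\le\pi/4$, so

$$\gamma_i\|d_i\|+\|u_i\|/2\le\|d_{i+1}\|\le\|d_i\|+\|u_i\|.$$

Let $2\le k\le n$ and $k'=\lceil k/4\rceil$. The friction on $[k',k)$ totals at most $3\delta$, so $E_1(i)\asymp E_1(k)$ on $[k',k]$. Therefore

$$\|d_i\|\asymp\|d_{k'}\|+k\sqrt{E_1(k)}\qquad(k/2<i\le k). \tag{13}$$

In particular, $k\lesssim\sqrt{E_0(k)/E_1(k)}\le(\min_jh_j)^{-1/2}$. Thus $n$ is finite, and the bound in (a) holds up to $n$. The last claim of (d) follows too; for $n=1$ it follows from calmness.

If $k$ is calm and $2n_0\le k\le n$, the window $(k/2,k]$ satisfies Lemma 3. Its friction before the last time is at most $\delta$, and the size conditions follow from (13) and calmness. To check the last angle, note that $d_k$ makes an angle at most $\phi_{k-1}\le\pi/4$ with $-u_{k-1}$, while $\|u_k-u_{k-1}\|=\|Hd_k\|\le4\sqrt{\epsilon_0}\|u_k\|$.

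Starting at the last calm time up to $n$, repeatedly replace $k$ by $\lfloor k/2\rfloor$. This divides the calm times up to $n$ into such windows and fewer than $2n_0$ initial times. Across a complete window, no $\tilde e$ increases.

**The coasting part.** Suppose $n$ is not calm. Put $Q=\|u_n\|^2+K_n$, so that $\|u_n\|^2<Q/17$. For small $\delta$ and $\epsilon_0$, (11) gives $\|u_i\|^2+K_i\in[0.9Q,1.1Q]$ for $n\le i\le n'$. Let $P_i=-u_i\cdot d_i$. By (9),

$$P_{i+1}=\gamma_iP_i+\|u_i\|^2-K_{i+1}.$$

We claim that $P_i/\|d_i\|\le\|u_n\|$ and $K_i\ge0.7Q$ for $n\le i\le n'$. Both hold at $n$. If they hold at $i<n'$, then $\phi_i\le\pi/4$ gives $P_i>0$ and $\|u_i\|^2\le2Q/17$. Since $\|u_{i+1}-u_i\|^2\le\epsilon_0K_{i+1}$, we get $\|u_{i+1}\|^2\le Q/5$ and $K_{i+1}\ge0.7Q$. Hence

$$P_{i+1}\le\gamma_iP_i-Q/2.$$

Together with $\|d_{i+1}\|\ge\gamma_i\|d_i\|$, this proves the claim.

As $P_i>0$ before $n'$, it also gives $n'-n\le1+2|P_n|/Q\lesssim\sqrt{E_0(n)/E_1(n)}$, which completes (a). By (11), each step $i\in[n,n']$ lowers $\sum_jh_j\tilde e_j$ by at least

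$$a_i\big(K_i-\|u_i\|\sqrt{\epsilon_0K_i}\big)\ge a_iQ/2. \tag{14}$$

**Parts (b) and (c).** Between $s$ and $t$, consider the steps outside complete windows. They lie in the initial times, at most two incomplete windows, and the coasting part. Their total friction is at most $2n_0+6$. Now (11) and $n_0h\le\sqrt h$ give (b).

By (14), a coasting block multiplies $E_1$ by at most $(1+C\sqrt{\epsilon_0})(1-\delta/3)$. By (b), it multiplies $E_2$ by at most $1+C\sqrt{\epsilon_0}$. This gives (c) for small $\epsilon_0$.

**Part (d).** We have $\sum_{i\le k<n}a_k\le\delta(1+\log(n/i))$. For small $\delta$, Lemma 2 gives

$$|d_i|+\ell|u_i|\lesssim(n/i)^{1/4}N \tag{15}$$

for $i\le n$. One step of (9) extends this to $i=n+1$.

If $n<n_1$, then $\sum a_i\ge\delta/n_1$. By (10) and (15),

$$e_1-e_{n+1}\ge u_n^2+\frac\delta n d_n^2-h\sum_{i\le n}d_i^2\ge\Big(\frac{\delta}{n_1^2}-C\epsilon_0n_1\Big)N^2,$$

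which suffices for small $\epsilon_0$.

If $n\ge n_1$, the last window has $ma_I\ge\delta/2$. Lemma 3 gives $\sum a_i\gtrsim\delta$. Using (11) on the initial times and converting between $\tilde e$ and $e$, it also gives

$$e_1-e_{n+1}\ge c\delta N^2-Z,\qquad Z=\sum_{i<2n_0}u_i^2+\sum_{i\in\{1,n+1\}}\big(|u_id_i|+hd_i^2\big).$$

When $\ell=n$, we have $h\le n^{-2}$, and (15) gives $Z\lesssim n^{-1/2}N^2$. This is absorbed for large $n_1$. When $\ell=h^{-1/2}$, part (b) gives $Z\le C\sqrt h\,e_1$, and (15) gives $e_{n+1}\lesssim N^2$. Then

$$(1+C\sqrt h)(e_1-e_{n+1})\ge(c\delta-C'\sqrt h)N^2,$$

which suffices for small $\epsilon_0$. ∎

From now on the four parameters are fixed, and constants may depend on them.

### A.4 The Time Needed to Lose Energy

Let $\Phi=E_1E_2$.

**Lemma 5.** *There is $\eta\in(0,\delta/5)$ with the following property. If consecutive ordinary blocks together multiply $\Phi$ by at least $1-\eta$, their total length is at most*

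$$C\,(E_{-1}^2/\Phi)^{1/(5q)},$$

*where the energies are evaluated at the start of the first block.*

*Proof.* Energies without an argument denote starting values. By Lemma 4(b,d), throughout these blocks $E_2(t)\asymp E_2$ and $\|u_t\|^2\asymp E_1(t)\asymp E_1$, uniformly in $\eta$.

For block $k$, let $n_k$ be its length and let $N_j$ be the quantities in Lemma 4(d). Put $U_k^2=\sum_jN_j^2$ and $V_k^2=\sum_jh_j^2N_j^2$. Summing the energy losses gives

$$\sum_kU_k^2\lesssim E_0,\qquad\sum_kV_k^2\lesssim\eta E_2. \tag{16}$$

*First bound on the lengths.* At the last time of block $k$, we have $e_j\le N_j^2$ if $h_jn_k^2>1$, and $h_jn_k^2e_j\le N_j^2$ otherwise. Applying Cauchy–Schwarz to the second group gives

$$E_2\lesssim V_k^2+\sqrt{E_1}\,V_k/n_k.$$

For small $\eta$, (16) lets us absorb $V_k^2$ into the left side. Thus $n_k\lesssim\sqrt{E_1}V_k/E_2$, and

$$\sum_kn_k^2\lesssim E_1/E_2. \tag{17}$$

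*Second bound on the lengths.* Measure misalignment by $b_t=\min_{W\ge1}\|d_t+Wu_t\|$. The minimizing $W$ is at most $1+\|d_t\|/\|u_t\|$. The identity

$$d_{t+1}+(\gamma_tW+1)u_{t+1}=\gamma_t(d_t+Wu_t)+(\gamma_tW+1)Hd_{t+1}$$

shows that

$$b_{t+1}\le\gamma_tb_t+\big(2+\|d_t\|/\|u_t\|\big)\|Hd_{t+1}\|.$$

Let $s_k$ be the sum of the last term over block $k$. Lemma 4(d) and $U_k\gtrsim\sqrt{E_1}$ give

$$s_k\lesssim\frac{U_kV_k}{\sqrt{E_1}}\sum_{i\le n_k}(n_k/i)^{1/2}\lesssim\frac{n_kU_kV_k}{\sqrt{E_1}}.$$

By Hölder's inequality, (16) and (17), $\sum_ks_k^{2/3}\lesssim E_0^{1/3}$.

Let $b_k'$ and $b_k''$ be the values of $b$ at the first and last times of block $k$. Each block has total friction at least some $c>0$, so

$$b'_{k+1}\le\exp(-c)\,b'_k+s_k,\qquad b''_k\le b'_k+s_k,\qquad b_1'\lesssim\sqrt{E_0}.$$

Subadditivity of $z\mapsto z^{2/3}$ yields $\sum_k(b_k'')^{2/3}\lesssim E_0^{1/3}$.

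On the other hand, $b_t\ge\max\{\|d_t\|,\|u_t\|\}\sin(\min\{\phi_t,\pi/2\})$. At the last time of block $k$, the stopping rule gives $\phi_t\gtrsim n_k^{-1/p}$. Lemma 4(d) then gives $b_k''\gtrsim n_k^{1-1/p}\sqrt{E_1}$. Therefore

$$\sum_kn_k^{2(p-1)/(3p)}\lesssim(E_0/E_1)^{1/3}. \tag{18}$$

*Interpolation.* Apply Hölder's inequality to (18) and (17), with weights $3p/(4p+2)$ and $(p+2)/(4p+2)$:

$$\sum_kn_k\lesssim\Big(\frac{E_0}{E_1}\Big)^{\frac p{4p+2}}\Big(\frac{E_1}{E_2}\Big)^{\frac{p+2}{4p+2}}.$$

The ratios $S_k=E_{k-1}/E_k$ satisfy $S_0\ge S_1\ge S_2$ by log-convexity. The right side is thus at most $(S_1S_2)^{1/(2q)}$. Finally, $(S_1S_2)^{5/2}\le S_0^2S_1^2S_2=E_{-1}^2/\Phi$. ∎

### A.5 Proof of Theorem 2

Rescale so that $E_{-1}(1)=1$.

We first bound $E_{-1}$. Ordinary blocks do not increase any $E_k$. By Lemma 4(b), a coasting block increases $E_{-1}$ by at most $CE_{-1/2}\le CE_{-1}^{3/4}E_1^{1/4}$. It therefore increases $E_{-1}^{1/4}$ by at most $CE_1^{1/4}$. Along successive coasting blocks, $E_1$ decreases geometrically from a value at most one. With Lemma 4(b), this gives $E_{-1}(t)\lesssim1$ at all times.

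Fix $T$ and suppose $\tau=E_1(T)>0$, the other case being trivial. Lemma 4 gives $\tau\lesssim E_1(t)\lesssim1$ for $t\le T$. By log-convexity, at these times

$$\Phi\ge E_1^{5/2}E_{-1}^{-1/2}\gtrsim\tau^{5/2},\qquad E_0/E_1\le(E_{-1}/E_1)^{1/2}\lesssim\tau^{-1/2}. \tag{19}$$

Group the blocks into phases. A phase ends with the first block after which $\Phi$ is below $1-\eta$ times its value at the start of the phase. By Lemma 4(c), all blocks of a phase except possibly the last are ordinary.

The starting values of $\Phi$ decrease geometrically. By (19), only $O(\log(2+1/\tau))$ phases start by time $T$. By Lemma 5 and a geometric sum, their blocks other than the last ones have total length $O(\tau^{-1/(2q)})$. By Lemma 4(a) and (19), each last block contains $O(\tau^{-1/4})$ times up to $T$. Since $q<2$,

$$T\lesssim\tau^{-1/(2q)}+\tau^{-1/4}\log(2+1/\tau)\lesssim\tau^{-1/(2q)}.$$

Undoing the scaling, we have shown that from any initial state

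$$E_{-1}(T)\lesssim E_{-1}(1),\qquad E_1(T)\lesssim E_{-1}(1)\,T^{-2q}. \tag{20}$$

For $d_1=0$ we have $E_{-1}(1)=R^2$. The first two bounds in (8) follow from $\epsilon\|g_T\|\le\sqrt{E_1(T)}$ and $f(\theta_T)-f^*=\frac12x_T\cdot g_T$.

Finally, $E_{-1}\le(\epsilon\lambda)^{-2}E_1$. Applying (20) from successive starting times shows that $E_{-1}$ halves every $\lceil C(\epsilon\lambda)^{-1/q}\rceil$ steps and grows by at most a constant factor in between. This gives the third bound. ∎

## B Angle Analysis

We prove Lemma 3 by showing that the largest angle in the window is comparable to the typical angle. Maxima and root mean squares (rms) are taken over $I$.

By Lemma 2, each coordinate has $N_t\asymp N$ on $I$. We may discard coordinates with $N=0$. Note that $\ell\ge n_0$. For $s,t\in I$, (9) gives

$$|d_t-d_s|\lesssim\Big(\delta+\frac{|t-s|}{\ell}\Big)N,\qquad \ell|u_t-u_s|\lesssim\frac{|t-s|}{\ell}N. \tag{21}$$

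**A coordinate is rarely at rest.** For every sufficiently small $\sigma>0$, provided $\delta\le\sigma$ and $n_0\ge1/\sigma$,

$$\#\{t\in I:|d_t|\le\sigma N\}\le C\sigma m. \tag{22}$$

To see this, cut $I$ into $O(m/\ell)$ runs of length at most $c\ell$, with $c$ small. Let $s$ be the first time in a run with $|d_s|\le\sigma N$. Then $\ell|u_s|\gtrsim N$. By (21), $u$ keeps its sign and this order of magnitude throughout the run. Since $d_t-d_s=-\sum_{s\le i<t}(u_i+a_id_i)$, later times in the run satisfy

$$|d_t|\ge\big(c'(t-s)/\ell-C\sigma\big)N.$$

Each run therefore contributes $O(1+\sigma\ell)=O(\sigma\ell)$ times to (22).

Now let $B_t=u_t\wedge d_t$, with entries $u_{t,j}d_{t,k}-u_{t,k}d_{t,j}$ for $j<k$. Then

$$\|B_t\|=\|u_t\|\|d_t\|\sin\phi_t\asymp GD\phi_t.$$

Call a coordinate *fast* if $m\sqrt h>M$ and *slow* otherwise, where $M\ge1$ is a constant chosen next. Superscripts $\mathrm f$ and $\mathrm s$ denote the corresponding projections.

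**Fast coordinates.** Here $u_t^2+hd_t^2\asymp hN^2$ and $|u_td_t|\lesssim\sqrt hN^2$. Sum the virial identity

$$u_t^2-hd_{t+1}^2=\gamma_tu_td_t-u_{t+1}d_{t+1}$$

over $I$ without its last time. This gives $\sum_I(u_t^2-hd_t^2)=O(\sqrt hN^2)$. For large $M$, it follows that $\sum_Iu_t^2\gtrsim mhN^2$. With $F^2=\sum_{j\text{ fast}}h_jN_j^2$, we obtain, uniformly in large $M$,

$$\operatorname{rms}\|u^{\mathrm f}\|\gtrsim F,\qquad\max\|u^{\mathrm f}\|\lesssim F,\qquad\max\|d^{\mathrm f}\|\lesssim mF/M.$$

Let $\rho_t=u_t\cdot d_t/\|d_t\|^2$, so that $|\rho_t|\lesssim1/m$. Projecting onto the fast coordinates,

$$\|u_t-\rho_td_t\|\ge\|u_t^{\mathrm f}\|-CF/M.$$

Since $\|B_t\|=\|d_t\|\,\|u_t-\rho_td_t\|$, we can fix $M$ so that $\operatorname{rms}\|B\|\gtrsim DF$. Put $B^{\mathrm s}=u^{\mathrm s}\wedge d^{\mathrm s}$. From $B-B^{\mathrm s}=u^{\mathrm f}\wedge d+u^{\mathrm s}\wedge d^{\mathrm f}$ and $mG\lesssim D$, we get

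$$\max\|B-B^{\mathrm s}\|\lesssim DF\lesssim\operatorname{rms}\|B\|. \tag{23}$$

**Slow coordinates.** These have $\ell\asymp m$. Fix slow $j<k$. Let $\Pi_t\in[1-\delta,1]$ be the product of the $\gamma_i$ over times $i<t$ in $I$, and put $w_t=(B_t)_{jk}/\Pi_t$. By (9),

$$w_{t+1}-w_t=(h_j-h_k)\,d_{t+1,j}\,d_{t+1,k}/\Pi_{t+1}.$$

Within $I$, these increments are $O(Y)$, where $Y=|h_j-h_k|N_jN_k$.

By (22) with a fixed small $\sigma$, there is a time at which both $|d_j|>\sigma N_j$ and $|d_k|>\sigma N_k$. For small $\delta$ and large $n_0$, (21) shows that both velocities keep their signs and half these lower bounds for $\gtrsim m$ consecutive steps in $I$. Hence $\max|w|\gtrsim mY$.

All increments are therefore $O(\max|w|/m)$, which implies $\max|w|\lesssim\operatorname{rms}|w|$. Squaring and summing over slow pairs gives

$$\max\|B^{\mathrm s}\|\lesssim\operatorname{rms}\|B^{\mathrm s}\|\le\operatorname{rms}\|B\|. \tag{24}$$

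**Dissipation.** By (23) and (24), $\max\phi\lesssim\operatorname{rms}\phi$. Thus $\phi_t\gtrsim\max\phi$ at $c_*m$ or more times, where $c_*>0$ does not deteriorate as $\delta$ decreases or $n_0$ increases. Since $\alpha(\phi)\asymp\phi^p$, these times have $a_t\gtrsim a_I$. This proves $\sum_Ia_t\gtrsim ma_I$.

Apply (22) once more, with $C\sigma\le c_*/2$. For each coordinate, at least $c_*m/2$ of these times also have $|d_t|>\sigma N$. Using (11) and $|u_td_t|\lesssim N^2/\ell$,

$$\sum_{t\in I}(\tilde e_t-\tilde e_{t+1})\ge\sum_{t\in I}a_t\big(d_t^2-|u_td_t|\big)\ge(c-C/n_0)\,ma_IN^2.$$

Taking $n_0$ large completes the proof. ∎
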